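\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\bS}{\mathbf S}
\newcommand{\Id}{\mathbf I}
\newcommand{\1}{\mathbf 1}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cid}{\stackrel{\rm d}{\rightarrow}}
\newcommand{\cip}{\stackrel{\P}{\rightarrow}}
\newcommand{\eid}{\stackrel{\rm d}{=}}
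\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title[Extreme sample covariances given the Gram matrix]{Extreme entries of a large sample covariance matrix given the Gram matrix: a phase transition at $n\asymp p\log p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Frobenius norm of a sample covariance matrix $\bS$ is unchanged when the data are rotated, and it is asymptotically independent of the point process of the off-diagonal entries of $\bS$. We ask whether all rotation invariant statistics share this independence. Consider $n$ observations of a $p$-dimensional vector with iid standardized components, where $p\to\infty$ at most polynomially in $n$. Suppose that the components have a smooth non-Gaussian density which satisfies a logarithmic Sobolev inequality. We prove that the answer is yes if and only if $p\log p/n\to\infty$. If $p\log p/n\to0$, the Gram matrix of the observations asymptotically determines the largest entries of $\bS$, in absolute value if the density is symmetric. In the critical window we find the joint limit of the point process and arbitrary rotation invariant statistics. It is of H\"usler--Reiss type, with parameter $\sigma^2=\lim 4p\log p/((J-1)n)$, where $J$ is the Fisher information of the components.
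\end{abstract}
\maketitle

\section{Introduction}

Tests about a high-dimensional covariance matrix usually belong to one of two families. Some are built from traces, eigenvalues or inner products of the observations, and do not depend on the coordinate system. Others look for a few large sample covariances, and are tied to the given coordinates. The first family is suited to dense alternatives and the second to sparse ones. To use one test from each family at a controlled level, one needs their joint null distribution.

Let $\X=(\x_1,\dots,\x_n)=(X_{it})$ be a $p\times n$ matrix of iid copies of a random variable $X$ with mean zero and variance one, and let $\bS=(S_{ij})=n^{-1}\X\X^\top$. The large off-diagonal entries of $\bS$ are recorded by the point process
\begin{equation}\label{Nn}
N_n=\sum_{1\le i<j\le p}\varepsilon_{d_p(\sqrt nS_{ij}-d_p)},\qquad\text{where}\quad \binom p2\big(1-\Phi(d_p)\big)=1 .
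\end{equation}
Here $\varepsilon_x$ is the unit mass at $x$ and $\Phi$ is the standard normal distribution function. Under moment conditions, $N_n$ converges to a Poisson process \cite{HMY}. Heiny and Kleemann \cite{HK} proved that $N_n$ is asymptotically independent of the standardized squared Frobenius norm $\operatorname{tr}(\bS^2)$.

Call a statistic $Y$ \emph{rotation invariant} if $Y(O\X)=Y(\X)$ for all orthogonal $p\times p$ matrices $O$. These are the functions of the Gram matrix
\[
\mathbf G=\X^\top\X=\big(\langle\x_t,\x_{t'}\rangle\big)_{t,t'\le n}.
\]
The Frobenius norm is one of them, since $\operatorname{tr}(\bS^2)=n^{-2}\operatorname{tr}(\mathbf G^2)$. So are the eigenvalues of $\bS$, the $U$-statistics of \cite{CZZ}, and all functions of the angles and distances between observations. In contrast, the entries of $\bS$ can be changed completely by a rotation. This suggests the following question.

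\begin{center}
\emph{Is $N_n$ asymptotically independent of every rotation invariant statistic?\\ If not, what exactly does $\mathbf G$ reveal about $N_n$?}
\end{center}

We answer both parts for smooth non-Gaussian densities satisfying a logarithmic Sobolev inequality and for polynomially bounded $p$; see (A1) and (A2) below. Table~\ref{tab} summarizes the three regimes. The Poisson limit of $N_n$ is the same in all of them, so the transition cannot be seen in the marginal law.

\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|l|l|}
\hline
$\lim p\log p/n$ & Extreme entries of $\bS$ given $\mathbf G$ & Reference\\ \hline
$\infty$ & independent of $\mathbf G$ & Thm.~\ref{thm:iff}\\ \hline
in $(0,\infty)$ & known points with iid normal displacements & Thm.~\ref{thm:joint}\\ \hline
$0$ & determined by $\mathbf G$ & Cor.~\ref{cor}\\ \hline
\end{tabular}
\medskip
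\caption{Asymptotic behavior under (A1) and (A2). For symmetric $X$, the last two rows refer to the absolute values of the entries.}\label{tab}
\end{table}

\subsection{Related literature on sums, maxima and rotations}
The asymptotic independence of sums and maxima goes back to Chow and Teugels \cite{CT}. The Gumbel limit for the largest sample correlation is due to Jiang \cite{Jiang}. Li and Xue \cite{LX} proved that the largest off-diagonal entry of $\bS$ is asymptotically independent of the sum of the squared off-diagonal entries. Families of $U$-statistics are treated in \cite{HXWP}, dependent normal variables in \cite{FJLL}, and the full point process in \cite{HK}. Shi \cite{Shi} recently gave a general principle for results of this kind. These works concern specified sum-type statistics. We are not aware of an earlier result on the conditional law of the extremes given the Gram matrix, or of the threshold $n\asymp p\log p$. Our assumptions on $X$ are stronger than the moment conditions of \cite{HK}, so our theorems do not contain theirs.

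For non-Gaussian $X$, undoing an unknown rotation is the problem of independent component analysis \cite{Comon}. Auddy and Yuan \cite{AY} showed that, for components with non-zero fourth cumulant, the coordinate axes can be estimated at the minimax rate $\sqrt{p/n}$. A noisy version with $p$ proportional to $n$ is studied in \cite{BCKO}. The estimator in our proof combines known ideas: equivariant updates \cite{CL}, scoring steps \cite{CB} and sample splitting \cite{Schick}. The limit law in the critical window was found by H\"usler and Reiss \cite{HR} for maxima of strongly correlated normal vectors. Its representation by displaced Poisson points is due to Brown and Resnick \cite{BR}.

\subsection{Structure of this paper}
Section~\ref{sec:main} states the results, explains the difficulties in the proof and discusses combined tests. Section~\ref{sec:proofs} contains the proofs. They use three lemmas which are established in Section~\ref{sec:aux}.

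\subsection{Notation}
Limits are taken as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_{\psi_2}$, $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. Point processes converge in the vague topology on $(-\infty,\infty]$, and $N(f)=\int f\,dN$. We set $\mu(dx)=e^{-x}dx$ and abbreviate the Poisson random measure with mean measure $\mu$ by $\mathrm{PRM}(\mu)$. The points of a unit rate Poisson process on $(0,\infty)$ are $\Gamma_1<\Gamma_2<\cdots$. We will often use that $d_p^2\sim4\log p$ and $p^2e^{-d_p^2/2}\asymp d_p$.

\section{Main results}\label{sec:main}

We work under two assumptions.
\begin{itemize}
\item[(A1)] The variable $X$ has mean zero and variance one and is not normal. It has a density $e^{-V}$, where $V\in C^3(\R)$ and $V''$, $V'''$ are bounded. Its law satisfies a logarithmic Sobolev inequality.
\item[(A2)] We have $p=p_n\to\infty$ and $p=O(n^b)$ for some $b>0$.
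\end{itemize}
For example, (A1) holds for the standardized sum of any non-constant bounded variable and an independent normal variable with arbitrarily small positive variance; see \cite{Zim} for the logarithmic Sobolev inequality. Under (A1) the Fisher information $J=\E[V'(X)^2]$ lies in $(1,\infty)$. We put
\[
\nu=2\ \text{ if } X\eid-X,\qquad \nu=1\ \text{ otherwise}.
\]

\subsection{The threshold for asymptotic independence}

\begin{definition}
We say that $N_n$ is \emph{asymptotically independent of the Gram matrix} if
\[
\sup_{A\in\sigma(\mathbf G)}\big|\Cov\big(\1_A,e^{-N_n(f)}\big)\big|\to0
\]
for every continuous $f\ge0$ with compact support in $\R$.
\end{definition}

In this case, for any rotation invariant statistics with $Y_n\cid Y$, we have $(Y_n,N_n)\cid(Y,N)$, where $N$ is $\mathrm{PRM}(\mu)$ and independent of $Y$. No regularity of $Y_n$ is required.

\begin{theorem}\label{thm:iff}
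Assume {\rm(A1)} and {\rm(A2)}. Then $N_n$ is asymptotically independent of the Gram matrix if and only if $p\log p/n\to\infty$.
\end{theorem}

\subsection{Joint limiting distribution at and below the threshold}

\begin{theorem}\label{thm:joint}
Assume {\rm(A1)}, {\rm(A2)} and
\[
\frac{4p\log p}{(J-1)\,n}\to\sigma^2\in[0,\infty).
\]
Then there are rotation invariant statistics $\eta_{n,1}\ge\eta_{n,2}\ge\cdots$ with the following properties.
\begin{itemize}
\item[(i)] The sequence $\eta_n=(\eta_{n,k})_{k\ge1}$ converges in distribution in $\R^{\mathbb N}$ to $\eta\eid(\log(\nu/\Gamma_k))_{k\ge1}$.
\item[(ii)] Let $Y_n$ be any rotation invariant statistics with values in a Polish space. If $(Y_n,\eta_n)\cid(Y,\eta)$ along a subsequence, then along this subsequence
\[
(Y_n,\eta_n,N_n)\cid\Big(Y,\ \eta,\ \sum_{k\ge1}B_k\,\varepsilon_{\eta_k+\sigma Z_k-\sigma^2/2}\Big).
\]
Here the $Z_k$ are iid standard normal, the $B_k$ are iid Bernoulli with mean $1/\nu$, and $(Z_k)$, $(B_k)$ and $(Y,\eta)$ are independent.
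\end{itemize}
\end{theorem}

Thus $\eta_n$ carries, in the limit, all the information that $\mathbf G$ has about $N_n$. No invariant statistic can predict the displacements $Z_k$. The thinning by $B_k$ appears for symmetric $X$ because $\mathbf G$ cannot detect a change of sign of a coordinate.

Let $G_{n,(1)}\ge G_{n,(2)}\ge\cdots$ be the points of $N_n$. Define $\bar G_{n,(k)}$ as $G_{n,(k)}$ if $\nu=1$, and as the $k$-th largest of the values $d_p(\sqrt n|S_{ij}|-d_p)$, $i<j$, if $\nu=2$.

\begin{corollary}\label{cor}
Assume the conditions of Theorem~\ref{thm:joint}.
\begin{itemize}
\item[(a)] If $\sigma>0$, then $\P(G_{n,(1)}\le x,\ \eta_{n,1}\le y)$ converges to
\[
\exp\Big\{-e^{-x}\Phi\Big(\frac\sigma2+\frac{y-x}\sigma\Big)-e^{-y}\Phi\Big(\frac\sigma2+\frac{x-y}\sigma\Big)-(\nu-1)e^{-y}\Big\}.
\]
For $\sigma=0$ the limit is $\exp\{-e^{-(x\wedge y)}-(\nu-1)e^{-y}\}$.
\item[(b)] If $\sigma=0$, then $\bar G_{n,(k)}-\eta_{n,k}\cip0$ for every fixed $k$.
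\end{itemize}
\end{corollary}

\begin{remark}
The transition occurs at $p\asymp n/\log n$, which is not the threshold for estimating the axes. If $n/\log n\ll p\ll n$ and the fourth cumulant is non-zero, all axes can be estimated consistently from rotated data \cite{AY}. Nevertheless, by Theorem~\ref{thm:iff}, such data say asymptotically nothing about $N_n$. Our construction of $\eta_n$ uses the law of $X$, and we make no claim about its computational cost.
\end{remark}

\subsection{Main challenges in the proof of Theorem~\ref{thm:joint}}
The constant $\sigma^2$ can be guessed as follows. Put $W=\sqrt n(\bS-\Id)$. Given $\mathbf G$, the data are known up to an orthogonal matrix. The Fisher information for the angle $A_{ik}$ of a rotation in the $(i,k)$-plane is $2(J-1)n$. Small angles change $W_{ij}$ by $\sum_k(A_{ik}W_{kj}+A_{jk}W_{ki})$, which should therefore have variance $p/((J-1)n)$. Multiplying by $d_p^2$ gives $\sigma^2$.

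There are three obstacles to a proof. First, we need an estimator of the rotation that is efficient, not merely of optimal order, while $p/n$ tends to zero only logarithmically. Second, the resulting approximation of $W_{ij}$ must be valid on events of probability of order $p^{-2}$. We obtain this from sample splitting and an exponential change of measure.

Third, an arbitrary invariant statistic may depend on every observation in an irregular way, so it cannot be made independent of the extremes by deleting a few summands as in \cite{HK}. We instead integrate by parts along rotations. Invariant statistics have zero derivative in these directions, and what remains is Stein's characterization of the normal law \cite{Stein} for the displacements.

Above the threshold we reveal more than $\mathbf G$, namely the Gram matrices of suitable groups of coordinates. This brings us back to the critical window with any prescribed $\sigma$, and we then let $\sigma\to\infty$.

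\subsection{An application to independence testing}
Suppose that the null hypothesis specifies iid components satisfying (A1), and that (A2) holds. Let $P_n=1-\exp(-e^{-G_{n,(1)}})$ be the $p$-value of the maximum-type test. Let $P_n'$ be any rotation invariant $p$-value which is asymptotically uniform.

If $p\log p/n\to\infty$, Theorem~\ref{thm:iff} shows that $(P_n,P_n')$ converges to a pair of independent uniform variables. Hence the rule $\min(P_n,P'_n)<1-\sqrt{1-\beta}$ used in \cite{HK} has asymptotic level $\beta$. The same holds for Fisher's rule, which compares $-2\log(P_nP_n')$ with a $\chi^2_4$ quantile.

Below the threshold, invariance alone is no guarantee. Let $p\log p/n\to0$ and let $X$ be asymmetric. Then $P_n'=1-\exp(-e^{-\eta_{n,1}})$ is invariant and asymptotically uniform, but $P_n-P_n'\cip0$. Fisher's rule at nominal level $0.05$ then has asymptotic level $e^{-9.488/4}\approx0.093$.

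\section{Proofs}\label{sec:proofs}

We assume (A1) and (A2) throughout, and $n$ is large. The constants $c,C>0$ and all $o(\cdot)$ terms are uniform in the indices involved. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-b})$ for every $b$. We write $\E[Y;A]=\E[Y\1_A]$.

Put $r(x)=V'(x)-x$ and $\kappa=J-1$; the function $r$ acts on vectors coordinatewise. Integration by parts gives
\begin{equation}\label{r}
\E[r(X)]=\E[Xr(X)]=0,\qquad \E[r(X)^2]=\E[r'(X)]=\kappa>0 .
\end{equation}
By the logarithmic Sobolev inequality \cite[Ch.~5]{Ledoux}, a Lipschitz function $g$ of a vector $\x$ of iid copies of $X$ satisfies, in every dimension,
\begin{equation}\label{LS}
\|g(\x)-\E g(\x)\|_{\psi_2}\le C\operatorname{Lip}(g),\qquad \operatorname{Var}g(\x)\le C\,\E\|\nabla g(\x)\|^2 .
\end{equation}
We use freely that a product of two sub-Gaussian variables is sub-exponential, and Bernstein's inequality \cite[Ch.~2]{Ver}. Expanding the exponential shows that a centered variable $\zeta$ with $\|\zeta\|_{\psi_1}\le c$ satisfies
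\begin{equation}\label{mgf}
\log\E e^{\zeta}=\tfrac12\E\zeta^2+O(\|\zeta\|_{\psi_1}^3).
\end{equation}

We prove a version of Theorem~\ref{thm:joint} for groups of coordinates. Partition $\{1,\dots,p\}$ into groups of size $q$ or $q+1$, where $q=q_n\to\infty$. Write $i\sim k$ if $i$ and $k$ are in the same group. Let $\cO$ consist of the orthogonal matrices with $O_{ik}=0$ unless $i\sim k$, and set
\[
v=\frac q{\kappa n}.
\]

\begin{theorem}\label{thm:groups}
If $d_p^2v\to\sigma^2\in[0,\infty)$, then the conclusions of Theorem~\ref{thm:joint} hold with invariance under $\cO$ in place of rotation invariance.
\end{theorem}

Theorem~\ref{thm:joint} is the case of a single group. In Sections~\ref{s:constr}--\ref{s:end} we assume $d_p^2v\to\sigma^2<\infty$, and ``invariant'' means invariant under $\cO$. With $\tau=1/d_p$ we have
\begin{equation}\label{tau}
\tau\to0,\qquad \tau^2\ge c/\log n,\qquad q\le C\tau^2n .
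\end{equation}
Let $\mathcal S=\{1,-1\}$ if $\nu=2$ and $\mathcal S=\{1\}$ if $\nu=1$. Let $\cP\subset\cO$ be the subgroup of signed permutation matrices with signs in $\mathcal S$. Distinct elements of $\cP$ are at distance at least $\sqrt2$.

\subsection{Construction of the statistics $\eta_{n,k}$}\label{s:constr}
Let $K=\lceil d_p^{1/3}\rceil$ and $L=\lceil\log_2d_p\rceil$, so that $L=o(K)$. Split $\{1,\dots,n\}$ into folds $H_1,\dots,H_K$ whose sizes differ by at most one, with indices read modulo $K$. Let $T_a$ be the complement of $H_a\cup\dots\cup H_{a+L+1}$. Then $|T_a|\sim n$. Define
\[
b_{ik,t}=r(X_{it})X_{kt}-r(X_{kt})X_{it},\qquad A^a_{ik}=\frac{\1\{i\sim k\}}{2\kappa|T_a|}\sum_{t\in T_a}b_{ik,t}.
\]

\begin{proposition}\label{prop:est}
For $a=1,\dots,K$ there is an $\cO$-valued statistic $\hat O^a$ which does not use the observations in $H_a$ and satisfies
\begin{equation}\label{equiv}
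\hat O^a(O\X)=\hat O^a(\X)O^\top,\qquad O\in\cO,
\end{equation}
outside an invariant null set. Let $\Pi^a$ be the element of $\cP$ nearest to $\hat O^a$, and put $O^a=(\Pi^a)^\top\hat O^a$. Then w.o.p.
\begin{equation}\label{good}
\begin{gathered}
\|O^a-\Id+A^a\|\le\tau^{4/3},\qquad\|A^a\|\le C\tau,\qquad\max_{i,k}|A^a_{ik}|\le\tau^2,\\
\max_i\Big|\sum_k(A^a_{ik})^2-\frac v2\Big|\le o(\tau^2).
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
We treat each group separately and finish with a union bound. Start from the estimator $O_0$ of Lemma~\ref{lem:pilot}, computed on $H_{a+1}$. Apply the scoring step of Lemma~\ref{lem:step} successively on $H_{a+2},\dots,H_{a+L+1}$, which gives $O_1,\dots,O_L$. A last step on $T_a$ gives $\hat O^a$. Property \eqref{equiv} holds for $O_0$ and is preserved by each step.

The steps commute with left multiplication by $\cP$. In the analysis we may therefore remove the signed permutation of Lemma~\ref{lem:pilot} and assume that all rows of $O_0-\Id$ have norm $o(1)$. Each step uses fresh observations, so Lemma~\ref{lem:step} applies conditionally on the preceding ones.

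Put $\omega_l=\|O_l-\Id\|$. In the first $L$ steps the lemma has $\rho\le\tau\sqrt{2K}=O(\tau^{5/6})$. It gives $\omega_1=o(1)$ and then
\[
\omega_{l+1}\le C(\omega_l^2+\rho)\le\omega_l/2+C\rho .
\]
Hence $\omega_L=O(\tau^{5/6})$ w.o.p. In the last step $\rho\le2\tau$, so $\|A^a\|\le C\tau$, and the error is $O(\tau^{5/3}+\tau^{17/12})=o(\tau^{4/3})$.

Finally, condition on the $i$-th row of $\X$. The variables $A^a_{ik}$ with $k\sim i$, $k\ne i$, are then iid and centered. W.o.p.\ their $\psi_2$-norm is at most $C/\sqrt n$ and, by \eqref{r}, their variance is
\[
\frac1{4\kappa^2|T_a|^2}\sum_{t\in T_a}\big(r(X_{it})^2+\kappa X_{it}^2\big)=\frac{1+o(1)}{2\kappa n}.
\]
So w.o.p.\ $|A_{ik}^a|\le n^{-1/2}\log n$, and $\sum_k(A^a_{ik})^2$ differs from $(1+o(1))v/2$ by $O((\sqrt q\log n+\log^2n)/n)$. In view of \eqref{tau} this proves the last two bounds.
\end{proof}

Let $\Omega_a$ be the event \eqref{good}. It does not involve the observations in $H_a$. Let $\Omega$ be the intersection of all $\Omega_a$ with $\{\max_i\sum_tX_{it}^4\le Cn\}$. Applying \eqref{LS} to the $\ell^4$-norm, we see that $\Omega$ holds w.o.p.

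Write $W=\sqrt n(\bS-\Id)=\sum_aW^a$ with $W^a=n^{-1/2}\sum_{t\in H_a}(\x_t\x_t^\top-\Id)$. Let $P^a$ be the element of $\cP$ nearest to $\hat O^1(\hat O^a)^\top$, with ties broken by a fixed rule. Define
\[
W^\circ=\sum_a(P^a\hat O^a)\,W^a\,(P^a\hat O^a)^\top,\qquad \Pi=\Pi^1,\qquad \tilde W=\Pi^\top W^\circ\Pi .
\]
By \eqref{equiv}, the matrices $P^a$ and $W^\circ$ are invariant. On $\Omega$ we have $P^a=\Pi(\Pi^a)^\top$, and therefore
\begin{equation}\label{Wtilde}
\tilde W=\sum_aO^aW^a(O^a)^\top .
\end{equation}

Let $\cI$ be the set of all $I=(\{i,j\},s)$ with $i\neq j$ and $s\in\mathcal S$. For such $I$ put
\[
W_I=sW_{ij},\qquad\xi_I=d_p(sW_{ij}-d_p),\qquad\tilde\xi_I=d_p(s\tilde W_{ij}-d_p).
\]
We define $\eta_{n,k}$ as the $k$-th largest of the $\tilde\xi_I$, and repeat the last value for $k>|\cI|$. Conjugation by $\Pi$ only relabels these values, so $\eta_{n,k}$ is a function of $W^\circ$ and is invariant. Let $I_k\in\cI$ be the index of $\eta_{n,k}$. Ties are broken by a fixed order of the corresponding indices for $W^\circ$, so that $I_k$ is a function of $(W^\circ,\Pi)$.

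\subsection{Comparison of $W$ and $\tilde W$ at the extreme entries}
To ease notation we state the estimates for $I=(\{1,2\},1)$ and write $\xi=\xi_I$, $\tilde\xi=\tilde\xi_I$. They are uniform in the pair. For $s=-1$ one changes the signs of $W_{12}$, $\tilde W_{12}$ and of the variables $D$, $D^0$, $R$ below.

Let $\cH$ be generated by the first two rows of $\X$. Let $\Omega'\in\cH$ be the event that $\sum_tX_{it}^4\le Cn$ for $i=1,2$; it contains $\Omega$. A primed sum omits the two indices of the pair under consideration. For an array $w=(w_{tt'})$ with zero diagonal put
\[
D(w)=\frac1{2\kappa n^{3/2}}\sum_{t,t'}w_{tt'}\Big({\sum_{k\sim1}}'b_{1k,t}X_{kt'}X_{2t'}+{\sum_{k\sim2}}'b_{2k,t}X_{kt'}X_{1t'}\Big).
\]
Let $D^0$ correspond to $w^0_{tt'}=\1\{t\ne t'\}$. Let $D$ correspond to $w_{tt'}=n|T_a|^{-1}\1\{t\in T_a\}$ for $t'\in H_a$. Thus
\[
D=\sum_a{\sum_k}'\big(A^a_{1k}W^a_{k2}+A^a_{2k}W^a_{k1}\big).
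\]
Define $R=\tilde W_{12}-(1-v/2)W_{12}+D$. Equivalently,
\begin{equation}\label{xixi}
\xi-\tilde\xi=\tfrac12v\xi+\tfrac12d_p^2v+d_pD-d_pR .
\end{equation}

\begin{lemma}\label{lem:D}
On $\Omega'$ we have
\[
\E[D^2\mid\cH]\le Cv,\qquad\E[(D-D^0)^2\mid\cH]=o(v),\qquad\E[e^{4d_p|D|}\mid\cH]\le C .
\]
\end{lemma}

\begin{proof}
Given $\cH$, the variable $D(w)$ is a sum of at most $2q+2$ independent centered terms, one for each row $k$. Fix $k$. The pairs $(b_{1k,t},X_{kt}X_{2t})$ are conditionally independent over $t$ and centered. Hence, on $\Omega'$,
\begin{align*}
\E\Big[\Big(\sum_{t,t'}w_{tt'}b_{1k,t}X_{kt'}X_{2t'}\Big)^2\,\Big|\,\cH\Big]&\le C\sum_{t,t'}w_{tt'}^2(1+X_{1t}^2)X_{2t'}^2\\
&\le Cn\Big(\sum_{t,t'}w_{tt'}^4\Big)^{1/2}.
\end{align*}
It follows that $\E[D(w)^2\mid\cH]\le Cv(n^{-2}\sum w_{tt'}^4)^{1/2}$. Since $n^{-2}\sum(w_{tt'}-w^0_{tt'})^4=O(L/K)$, the first two claims follow.

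In $D$, the term of row $k$ is a sum of at most $2K$ products of two sub-Gaussian sums. On $\Omega'$ its conditional $\psi_1$-norm is at most $CK/\sqrt n$. By \eqref{mgf},
\[
\log\E[e^{\pm4d_pD}\mid\cH]\le Cd_p^2v+Cq(d_pK)^3n^{-3/2}=O(1).\qedhere
\]
\end{proof}

Let $\Q$ be the probability measure whose density with respect to $\P$ is proportional to $e^{d_pW_{12}}$. Under $\Q$ the observations $\x_t$ are still iid, and conditional laws given $\cH$ are the same as under $\P$. By \eqref{mgf}, $\E e^{d_pW_{12}}=e^{d_p^2/2+o(1)}$. Therefore every $Y\ge0$ satisfies
\begin{equation}\label{tilt}
p^2\,\E[e^{\xi}Y]\le Cd_p\,\E_\Q[Y].
\end{equation}

\begin{lemma}\label{lem:R}
For all $M,\delta>0$,
\[
p^2\,\E\big[1+d_p|R|\,;\ \Omega,\ \xi\vee\tilde\xi\ge-M,\ d_p|R|>\delta\big]\to0 .
\]
\end{lemma}

\begin{proof}
Fix $a$ and condition on the observations outside $H_a$, assuming that $\Omega_a$ holds. Let $u_i$ be the $i$-th row of $O^a$. Let $\alpha_i$ be the $i$-th row of $A^a$ with its first two coordinates set to zero. By \eqref{good}, for $i=1,2$,
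\[
\|u_i-e_i+\alpha_i\|\le2\tau^{4/3},\qquad\|\alpha_i\|^2=v/2+o(\tau^2).
\]
For $\x=(X_1,\dots,X_p)^\top$ define
\[
\zeta(\x)=\langle u_1,\x\rangle\langle u_2,\x\rangle-(1-v/2)X_1X_2+\langle\alpha_1,\x\rangle X_2+\langle\alpha_2,\x\rangle X_1 ,
\]
and put $R^a=n^{-1/2}\sum_{t\in H_a}\zeta(\x_t)$. Since $\langle u_1,u_2\rangle=0$, equation \eqref{Wtilde} gives $R=\sum_aR^a$ on $\Omega$.

For a fresh observation we have $\E\zeta=0$ and $\|\zeta\|_{\psi_1}\le C\tau^{4/3}$. Moreover $|u_{12}|,|u_{21}|\le2\tau^{4/3}$ and $u_{ii}=1-\frac12\|u_i-e_i\|^2=1-v/4+o(\tau^2)$. Thus
\[
\E[\zeta X_1X_2]=u_{11}u_{22}+u_{12}u_{21}-1+v/2=o(\tau^2).
\]
Apply \eqref{mgf} to $(d_pX_1X_2+\lambda\zeta)/\sqrt n$ and to $d_pX_1X_2/\sqrt n$, and subtract. For $|\lambda|\le d_p^2$ this yields
\[
\E_\Q[e^{\lambda R^a};\Omega_a]\le\exp\big\{K^{-1}\big(|\lambda|\,o(\tau)+C\lambda^2\tau^{8/3}\big)+o(1)\big\}.
\]
Let $\ell=d_p^{1/6}$. We take $\lambda=\pm K\ell d_p$ and use H\"older's inequality over the $K$ folds. As $K\ell^2d_p^2\tau^{8/3}=O(1)$, we get
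\begin{equation}\label{Rmgf}
\E_\Q[e^{\ell d_p|R|};\Omega]\le e^{o(\ell)} .
\end{equation}

By the definition of $R$, the inequality $\xi\vee\tilde\xi\ge-M$ implies $\xi+2d_p|D|+2d_p|R|\ge-M$. Using \eqref{tilt}, we bound the expression in the lemma by
\[
Ce^Md_p\,\E_\Q\big[e^{2d_p|D|+3d_p|R|};\ \Omega,\ d_p|R|>\delta\big].
\]
By the Cauchy--Schwarz inequality, Lemma~\ref{lem:D} and \eqref{Rmgf}, this is at most $Ce^Md_p\exp\{-(\ell-6)\delta/2+o(\ell)\}$, which tends to zero.
\end{proof}

\begin{lemma}\label{lem:tight}
For every $M>0$ the random variables
\[
\Theta_n(M)=\max\big\{|\xi_I-\tilde\xi_I|:\ I\in\cI,\ \xi_I\vee\tilde\xi_I\ge-M\big\},\qquad\max\emptyset=0,
\]
are tight. If $\sigma=0$, they tend to zero in probability.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$ and $M'>M$. By Lemma~\ref{lem:R} and a union bound, we may assume that $\Omega$ holds and that $d_p|R|\le\delta$ for all indices in the maximum.

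Suppose that such an index has $\xi<-M'$. Then $\tilde\xi\ge-M$, and \eqref{xixi} gives $-M\le\frac23\xi+d_p|D|+1$. By Lemmas~\ref{lem:D} and \ref{lem:pois}, the expected number of these indices is at most
\[
Ce^{3M}p^2\,\E\big[e^{2\xi+3d_p|D|};\Omega',\ \xi<-M'\big]\le Ce^{3M}e^{-M'}.
\]
The expected number of indices with $\xi>M'$ tends to $\nu e^{-M'}$. For the remaining indices, $|\xi|\le M'$ and
\[
|\xi-\tilde\xi|\le\sigma^2/2+\delta+d_p|D|+o(1).
\]
The expected number of them with $d_p|D|>z$ is at most $Ce^{M'}d_p^2v/z^2$, by the same two lemmas. Choosing first $M'$ and then $z$ large proves tightness. If $\sigma=0$, the last bound tends to zero for every $z>0$.
\end{proof}

By Lemma~\ref{lem:pois}, the $k$-th largest $\xi_I$ is tight, and so is the number of $\xi_I$ above any fixed level. Lemma~\ref{lem:tight} therefore shows that $\eta_{n,k}$ and $\xi_{I_k}$ are tight for every $k$. It also shows that the number of $\tilde\xi_I$ above a fixed level is tight, and hence that
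\begin{equation}\label{trunc}
\lim_{m\to\infty}\limsup_{n\to\infty}\P\big(\xi_{I_k}\vee\eta_{n,k}>x\ \text{ for some }k>m\big)=0,\qquad x\in\R .
\end{equation}

\subsection{Integration by parts along rotations}
In this subsection $\sigma>0$, so that $q\ge cn/\log n$. For $i\sim k$, $i\ne k$, let $\cL_{ik}$ denote the derivative at $\theta=0$ along the rotations $\X\mapsto\exp(\theta(e_ie_k^\top-e_ke_i^\top))\X$. Suppose that $\Psi(\X)$ is Lipschitz in $\theta$ along every orbit, with $\Psi$ and its Lipschitz constant bounded by a polynomial in $\|\X\|$. Then
\begin{equation}\label{ibp0}
\E[\cL_{ik}\Psi]=\E\Big[\Psi\sum_tb_{ik,t}\Big].
\end{equation}
Indeed, let $f$ be the density of $\X$. The function $\cL_{ik}(\Psi f)$ integrates to zero over each closed orbit, hence also with respect to Lebesgue measure, and $\cL_{ik}f=-f\sum_tb_{ik,t}$.

For $I=(\{i,j\},s)$ define
\[
\cD_I=\frac s{2q}\Big({\sum_{k\sim i}}'W_{kj}\cL_{ik}+{\sum_{k\sim j}}'W_{ki}\cL_{jk}\Big).
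\]
Since $\cL_{ik}W_{kj}=-W_{ij}$, identity \eqref{ibp0} gives
\begin{equation}\label{ibp}
\E[\cD_I\Psi]=\E[\Xi_I\Psi],
\end{equation}
where
\[
\Xi_I=\frac s{2q}\Big({\sum_{k\sim i}}'\Big(W_{kj}\sum_tb_{ik,t}+W_{ij}\Big)+{\sum_{k\sim j}}'\Big(W_{ki}\sum_tb_{jk,t}+W_{ij}\Big)\Big).
\]

\begin{lemma}\label{lem:field}
{\rm(a)} W.o.p.\ we have $\cD_IW_I=1+o(1)$ for all $I$, and $\cD_IW_{I'}=o(1)$ for all $I,I'$ belonging to different pairs.

{\rm(b)} For every $M>0$,
\[
\sum_{I\in\cI}\E\Big[\big|d_pv\,\Xi_I-(\xi_I-\tilde\xi_I+\sigma^2/2)\big|;\ \Omega,\ |\xi_I|\le M\Big]\to0 .
\]
\end{lemma}

\begin{proof}
(a) W.o.p.\ all entries of $W$ are bounded by $\log n$. Let $l\neq m$. If $i\notin\{l,m\}$, then $\cL_{ik}W_{lm}$ vanishes except for at most two values of $k$. These contribute $O(\log^2n/q)$ to $\cD_IW_{lm}$. If $l=i$, then $\cL_{ik}W_{im}=W_{km}$ for all $k\ne m$.

Given the rows $j$ and $m$, which may coincide, the products $W_{kj}W_{km}$ with $k\notin\{j,m\}$ are iid with mean $S_{jm}$. Their $\psi_1$-norm is bounded w.o.p. By Bernstein's inequality, w.o.p.
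\[
\frac1{2q}{\sum_{k\sim i}}'W_{kj}W_{km}=\tfrac12\1\{m=j\}+o(1).
\]
The second half of $\cD_I$ is treated in the same way, and (a) follows.

(b) Take $I=(\{1,2\},1)$. Expand $W_{kj}=n^{-1/2}\sum_{t'}X_{kt'}X_{jt'}$ and separate the terms with $t=t'$. This gives
\[
v\,\Xi_I=D^0+v(1+O(1/q))W_{12}+vD^1,
\]
where
\[
D^1=\frac1{2q\sqrt n}\sum_t\Big({\sum_{k\sim1}}'b_{1k,t}X_{kt}X_{2t}+{\sum_{k\sim2}}'b_{2k,t}X_{kt}X_{1t}\Big).
\]
Since $d_pW_{12}=\xi+d_p^2$, a comparison with \eqref{xixi} shows that on $\{|\xi|\le M\}$
\[
d_pv\,\Xi_I-(\xi-\tilde\xi+\sigma^2/2)=d_p(D^0-D)+d_pR+d_pvD^1+o(1).
\]
The event $\{|\xi|\le M\}$ belongs to $\cH$ and has probability $O(p^{-2})$. Thus the first term on the right is negligible by Lemma~\ref{lem:D}, and the second by Lemma~\ref{lem:R}.

For the third term put $Q_{ij}=n^{-1/2}\sum_tr(X_{it})X_{jt}$. We have $\E[b_{1k,t}X_{kt}\mid\cH]=r(X_{1t})$ by \eqref{r}. On $\Omega'$ the conditional variance of $D^1$ is $O(1/q)$. Hence, on $\Omega'$,
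\[
\E[|D^1|\mid\cH]\le|Q_{12}|+|Q_{21}|+C .
\]
The variables $r(X_1)X_2$ and $X_1X_2$ are uncorrelated, so \eqref{mgf} gives $\E_\Q e^{\pm Q_{12}}\le C$. From $|Q_{12}|\le\sqrt{d_p}+Q_{12}^2/\sqrt{d_p}$ and \eqref{tilt} we obtain
\[
p^2\,\E[|Q_{12}|;|\xi|\le M]=O(\sqrt{d_p}),
\]
and likewise for $Q_{21}$. As $d_pv=O(1/d_p)$, the third term is negligible too.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:groups} and Corollary~\ref{cor}}\label{s:end}
Let $Y_n$ be invariant and tight. Put
\[
\Delta_{n,k}=\xi_{I_k}-\eta_{n,k}+\sigma^2/2,
\]
and let $B_{n,k}$ be the indicator that the sign of $I_k$ is $+1$. By tightness, any subsequence has a further subsequence along which $(Y_n,\eta_n,(\Delta_{n,k})_k,(B_{n,k})_k)$ converges in distribution. Denote the limit by $(Y,\eta,\Delta,B)$. We identify it in three steps.

\subsubsection*{Step 1: the displacements}
We show that the $\Delta_k$ are iid $\mathcal N(0,\sigma^2)$ and independent of $(Y,\eta)$. For $\sigma=0$ this is Lemma~\ref{lem:tight}, so let $\sigma>0$.

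Fix $k\le m$ and $\phi\in C_c^\infty(\R^m)$. Let $h(Y,\eta)\ge0$ be a bounded continuous function which vanishes unless $\eta_1,\dots,\eta_m$ lie in a fixed compact set. Let $\psi$ be a Lipschitz function equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. For $I\in\cI$ set
\[
\Psi_I=\psi\big(\operatorname{dist}(\hat O^1,\cP)\big)\,h(Y_n,\eta_n)\,\1\{I_k=I\}\,\phi(\Delta_{n,1},\dots,\Delta_{n,m}).
\]
Along the rotations in \eqref{ibp0}, the statistics $Y_n$, $\eta_n$ and $W^\circ$ are constant. By \eqref{equiv}, $\hat O^1$ is $1$-Lipschitz in $\theta$. Where $\operatorname{dist}(\hat O^1,\cP)<1/2$, the matrix $\Pi$ is locally constant in $\theta$, and hence so are $I_1,\dots,I_m$. Therefore $\Psi_I$ is Lipschitz in $\theta$, with a constant bounded by a polynomial in $n$ and $\|\X\|$.

We apply \eqref{ibp} to $\Psi_I$, multiply by $d_pv$ and sum over $I$. All integrands have second moments bounded by a power of $n$. So the complement of an event of overwhelming probability contributes $o(1)$ to either side. On $\Omega$ we have $\operatorname{dist}(\hat O^1,\cP)<1/8$, and thus
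\[
d_pv\sum_I\cD_I\Psi_I=d_p^2v\,h(Y_n,\eta_n)\sum_{l=1}^m\partial_l\phi(\Delta_{n,1},\dots,\Delta_{n,m})\,\cD_{I_k}W_{I_l}.
\]
When $h(Y_n,\eta_n)\ne0$, the values $\tilde\xi_{I_1},\dots,\tilde\xi_{I_m}$ are bounded, so $I_1,\dots,I_m$ belong to different pairs. By Lemma~\ref{lem:field}(a), the left-hand side of the summed identity converges to $\sigma^2\E[h\,\partial_k\phi]$.

On $\{\Psi_I\ne0\}$ the value $\xi_I$ is bounded and $\xi_I-\tilde\xi_I+\sigma^2/2=\Delta_{n,k}$. Lemma~\ref{lem:field}(b) gives the limit of the right-hand side, and we obtain
\[
\sigma^2\,\E\big[h(Y,\eta)\,\partial_k\phi(\Delta_1,\dots,\Delta_m)\big]=\E\big[h(Y,\eta)\,\Delta_k\,\phi(\Delta_1,\dots,\Delta_m)\big].
\]
Let $\pi$ be the finite measure $\E[h(Y,\eta);(\Delta_1,\dots,\Delta_m)\in\cdot\,]$. The last identity, for all $k\le m$, says that $e^{\|z\|^2/(2\sigma^2)}\pi(dz)$ has zero gradient in the sense of distributions. Hence $\pi$ equals $\E[h(Y,\eta)]$ times the law $\mathcal N(0,\sigma^2\Id_m)$. Since $h$ and $m$ are arbitrary, we may write $\Delta_k=\sigma Z_k$ as claimed.

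\subsubsection*{Step 2: the signs}
If $\nu=1$, then $B_k=1$. Let $\nu=2$, and let $\Sigma$ be a diagonal matrix of iid uniform signs, independent of $\X$. Then $\Sigma\X\eid\X$. On $\Omega$, passing from $\X$ to $\Sigma\X$ preserves $Y_n$ and $W^\circ$, and replaces $\Pi$ by $\Pi\Sigma$. It therefore preserves $\eta_n$, the values $\xi_{I_k}$ and the pair $\{i,j\}$ of each $I_k$, and it multiplies the sign of $I_k$ by $\Sigma_{ii}\Sigma_{jj}$.

By Lemma~\ref{lem:pois} and the tightness of the $\xi_{I_k}$, the pairs of $I_1,\dots,I_m$ are disjoint with probability tending to one. So the $B_k$ are iid with mean $1/2$ and independent of $(Y,\eta,\Delta)$.

\subsubsection*{Step 3: the point processes}
We have
\[
N_n=\sum_kB_{n,k}\,\varepsilon_{\xi_{I_k}},\qquad\bar N_n:=\sum_{I\in\cI}\varepsilon_{\xi_I}=\sum_k\varepsilon_{\xi_{I_k}}.
\]
By \eqref{trunc} we may truncate these sums at $k=m$, pass to the limit and let $m\to\infty$. This proves (ii). Together with Lemma~\ref{lem:pois}, it also shows that $\sum_k\varepsilon_{\eta_k+\sigma Z_k-\sigma^2/2}$ is $\mathrm{PRM}(\nu\mu)$.

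To prove (i), it remains to show that $\sum_k\varepsilon_{\eta_k}$ is $\mathrm{PRM}(\nu\mu)$. This is clear for $\sigma=0$. Otherwise let $\gamma=\mathcal N(-\sigma^2/2,\sigma^2)$, and note that $\mu*\gamma=\mu$. The $m$-th factorial moment measure $\alpha$ of $\sum_k\varepsilon_{\eta_k}$ satisfies
\[
\alpha*\gamma^{\otimes m}=(\nu\mu)^{\otimes m}=(\nu\mu)^{\otimes m}*\gamma^{\otimes m}.
\]
Up to a fixed positive factor and an affine change of variable, the density of $\alpha*\gamma^{\otimes m}$ is the Laplace transform of $e^{-\|y\|^2/(2\sigma^2)}\alpha(dy)$. Uniqueness of Laplace transforms gives $\alpha=(\nu\mu)^{\otimes m}$. Poisson counts are determined by their moments, so (i) follows. This proves Theorem~\ref{thm:groups}. \qed

\medskip
Corollary~\ref{cor}(b) is a consequence of Lemma~\ref{lem:tight}. For (a), the marking theorem for Poisson processes shows that the limit equals
\begin{align*}
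&\exp\Big\{-\nu e^{-y}-\int_{-\infty}^y\P(u+\sigma Z_1-\sigma^2/2>x)\,e^{-u}du\Big\}\\
&\qquad=\exp\Big\{-(\nu-1)e^{-y}-\E\max\big(e^{-y},e^{-x+\sigma Z_1-\sigma^2/2}\big)\Big\}.
\end{align*}
Evaluating the normal integral gives the stated formula. \qed

\subsection{Proof of Theorem~\ref{thm:iff}}
If $p\log p/n$ does not tend to infinity, Theorem~\ref{thm:joint} applies along a subsequence. The limit in Corollary~\ref{cor}(a) is not the product of its marginals, because $\Phi(\sigma/2)<1$. So $N_n$ is not asymptotically independent of $\mathbf G$.

Now let $p\log p/n\to\infty$. Fix a continuous $f\ge0$ with compact support and events $A_n\in\sigma(\mathbf G)$. Passing to a subsequence, assume that $(\1_{A_n},N_n)\cid(Y,N)$. We must show that $\Cov(Y,e^{-N(f)})=0$.

Fix $\sigma\in(0,\infty)$ and put $q_0=\sigma^2\kappa n/d_p^2$. Then $q_0\to\infty$ and $p/q_0\to\infty$. Divide the coordinates as evenly as possible into $\lfloor p/q_0\rfloor$ groups. Their sizes are asymptotic to $q_0$, so $d_p^2v\to\sigma^2$. The statistic $\1_{A_n}$ is invariant under the corresponding group $\cO$. Applying Theorem~\ref{thm:groups} along a further subsequence, we get
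\[
\Cov(Y,e^{-N(f)})=\Cov\Big(Y,\prod_k\big(1-g(\eta_k)\big)\Big),
\]
where $g(y)=\nu^{-1}\E[1-e^{-f(y+\sigma Z_1-\sigma^2/2)}]$.

We have $\sup g\le C_f/\sigma$, and $a:=\nu\int g\,d\mu=\int(1-e^{-f})\,d\mu$ does not depend on $\sigma$. The $\eta_k$ are the points of a $\mathrm{PRM}(\nu\mu)$, so the product has variance
\[
e^{-2a}\Big(\exp\Big\{\nu\int g^2d\mu\Big\}-1\Big)\le e^{aC_f/\sigma}-1 .
\]
The law of $(Y,N)$ does not depend on $\sigma$. Letting $\sigma\to\infty$ finishes the proof. \qed

\section{Auxiliary results}\label{sec:aux}

We keep the notation of Section~\ref{sec:proofs}. The first lemma is a two-sided form of \cite[Theorem~3.2]{HMY}. Under our assumptions it has a short proof, which we include.

\begin{lemma}\label{lem:pois}
We have $\binom p2\P(\xi_I>x)\to e^{-x}$ for each $x\in\R$, and $p^2\P(\xi_I>x)\le Ce^{-x}$ for all $x\le0$. Moreover $\sum_{I\in\cI}\varepsilon_{\xi_I}\cid\mathrm{PRM}(\nu\mu)$. For each $M$, the pairs of the indices with $\xi_I\ge-M$ are disjoint with probability tending to one.
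\end{lemma}

\begin{proof}
The variable $X_1X_2$ is sub-exponential and $d_p=o(n^{1/6})$. By Cram\'er's theorem \cite[Ch.~VIII]{Petrov}, $\P(\pm W_{12}>w)\sim1-\Phi(w)$ uniformly in $0\le w\le2d_p$. This gives the first claim. The normal hazard rate is at most $d_p+1/d_p$ on $[0,d_p]$, which gives the second claim for $-d_p^2\le x\le0$. For smaller $x$ it is trivial.

By \eqref{mgf}, $\E e^{d_p(\pm W_{12}\pm W_{13})}=e^{d_p^2+o(1)}$. Hence
\[
p^3\,\P\big(|W_{12}|\wedge|W_{13}|\ge d_p-M/d_p\big)\le Ce^{2M}p^3e^{-d_p^2}\to0 .
\]
This proves the last claim. Now apply the Chen--Stein theorem \cite[Theorem~1]{AGG}, taking pairs with a common coordinate as neighbors. The three error terms are $O(1/p)$, the quantity just bounded, and zero. So the number of points in any finite union of intervals that is bounded below has the required Poisson limit. Kallenberg's criterion \cite[Theorem~4.7]{Kal} completes the proof.
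\end{proof}

In the next two lemmas we consider one group. We denote its size by $q$ and assume \eqref{tau}. The observations $\x_t\in\R^q$ are indexed by a set $T$ of size $m\ge n/(2K)$, and we put
\[
\rho=\tau\sqrt{n/m}\to0 .
\]

\begin{lemma}\label{lem:pilot}
There is an orthogonal matrix $O_0$, computed from $(\x_t)_{t\in T}$ and equivariant in the sense of \eqref{equiv}, with the following property. W.o.p.\ there is a $\Pi\in\cP$ such that all rows of $\Pi^\top O_0-\Id$ have norm $o(1)$.
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $X$. For a unit vector $u$, let $F_u$ and $\hat F_u$ be the true and the empirical distribution function of $\langle u,\x_t\rangle$. We choose $O_0$ to minimize the continuous criterion
\[
\max_i\sup_z|\hat F_{u_i}(z)-F(z)|
\]
over orthogonal matrices with rows $u_i$. To make the choice equivariant, write the $q\times m$ data matrix as $O'\mathbf Y$, where $O'$ is orthogonal and the first $q$ columns of $\mathbf Y$ form an upper triangular matrix with positive diagonal. This decomposition exists and is unique outside an invariant null set. Take a measurable minimizer for $\mathbf Y$ and multiply it from the right by $O'^\top$.

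Half-spaces have VC dimension $q+1$. The VC bound \cite[Section~8.3]{Ver} and the bounded differences inequality give, w.o.p.,
\[
\sup_{u,z}|\hat F_u(z)-F_u(z)|\le C\rho .
\]
Comparing $O_0$ with $\Id$, we see that every row $u$ of $O_0$ satisfies $\sup_z|F_u(z)-F(z)|\le C\rho$.

Consider any sequence of unit vectors $u$, in any dimensions, with $F_u\to F$. The variables $\langle u,\x\rangle$ are uniformly sub-Gaussian, so their cumulants converge to those of $X$. Since $X$ is sub-Gaussian and not normal, it has a non-zero cumulant of some order $l\ge3$. Hence $\sum_ku_k^l\to1$, which forces $\max_k|u_k|\to1$. If the dominant coordinate tends to $-1$ along a subsequence, then $X\eid-X$. Thus every row of $O_0$ is within $o(1)$ of some $se_k$ with $s\in\mathcal S$. Different rows have different $k$ by orthogonality.
\end{proof}

For an orthogonal $q\times q$ matrix $O$, define the \emph{scoring step} $O\mapsto O^+$ by
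\[
U=O-\frac1{\kappa m}\sum_{t\in T}r(O\x_t)(\x_t-\bar\x)^\top,\qquad O^+=U(U^\top U)^{-1/2},
\]
where $\bar\x$ is the sample mean over $T$. If $U$ is singular, set $O^+=O$. Replacing $(O,\x_t)$ by $(OO'^\top,O'\x_t)$ replaces $O^+$ by $O^+O'^\top$. Also $(\Pi O)^+=\Pi O^+$ for $\Pi\in\cP$, because $r$ is odd when $\nu=2$.

\begin{lemma}\label{lem:step}
Let $A_{ik}=(2\kappa m)^{-1}\sum_{t\in T}b_{ik,t}$. Let $O$ be a deterministic orthogonal matrix, let $\omega=\|O-\Id\|$, and let $\beta$ be the largest norm of a row of $O-\Id$. If $\beta\le c$, then w.o.p., uniformly in $O$,
\[
\|A\|\le C\rho,\qquad\|O^+-\Id+A\|\le C\big(\beta\omega+\sqrt\omega\,\rho+\rho^2\big).
\]
\end{lemma}

\begin{proof}
Put
\[
\mathbf B=\frac1{\kappa m}\sum_{t\in T}r(\x_t)\x_t^\top,\qquad\mathbf M=\E[r(O\x)\x^\top],\qquad\mathbf y=r(O\x)-r(\x)-\E[r(O\x)].
\]
Then $A=(\mathbf B-\mathbf B^\top)/2$. By \eqref{r}, $\E\mathbf B=0$ and $\E[\mathbf y\x^\top]=\mathbf M$. With bars denoting sample means,
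\begin{equation}\label{U}
U=O-\mathbf B-\frac{\mathbf M}\kappa-\frac1{\kappa m}\sum_{t\in T}(\mathbf y_t\x_t^\top-\mathbf M)+\frac1\kappa\big(\overline{r(\x)}+\bar{\mathbf y}\big)\bar\x^\top .
\end{equation}

\emph{The mean.} Write $z=O\x$. Note that $1-O_{kk}\le\beta^2/2$ and
\[
\sum_{l\ne k}O_{kl}^2=\sum_{l\neq k}O_{lk}^2=1-O_{kk}^2\le\beta^2 .
\]
For $l\ne k$, expand $r(z_k)$ around $z_k-O_{kl}X_l$, which is independent of $X_l$. Since $r''$ is bounded,
\[
\mathbf M_{kl}=O_{kl}\,\E[r'(z_k)]+O(O_{kl}^2),\qquad\E[r'(z_k)]=\kappa+O(\beta).
\]
Expanding around $X_k$ and using $\E[Xr(X)]=0$, we get
\[
\mathbf M_{kk}=(O_{kk}-1)\E[X^2r'(X)]+O(\beta^2)=O(\beta^2).
\]
So $\mathbf M-\kappa(O-\Id)$ is the sum of $\operatorname{diag}(\E[r'(z_k)]-\kappa)(O-\Id)$ and a matrix whose absolute row and column sums are $O(\beta^2)$. As $\beta\le\omega$, it follows that
\begin{equation}\label{M}
\|\mathbf M-\kappa(O-\Id)\|\le C\beta\omega .
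\end{equation}

\emph{The fluctuations.} Let $u,u'$ be unit vectors. By \eqref{LS}, the variables $\langle u,r(\x)\rangle$, $\langle u,\mathbf y\rangle$ and $\langle u',\x\rangle$ have bounded $\psi_2$-norms. With $\odot$ denoting the coordinatewise product, the gradient of $\langle u,\mathbf y\rangle$ is
\[
O^\top(u\odot r'(O\x))-u\odot r'(\x).
\]
Its mean square norm is at most $C\omega^2+C\sum_ku_k^2\,\E(z_k-X_k)^2\le C\omega^2$. Hence $\E\langle u,\mathbf y\rangle^2\le C\omega^2$ by \eqref{LS}. The Cauchy--Schwarz inequality now gives
\[
\E|\langle u,\mathbf y\rangle\langle u',\x\rangle|^j\le\omega\,C^jj!,\qquad j\ge2 .
\]
By Bernstein's inequality in moment form \cite[Theorem~2.10]{BLM}, the average of $m$ copies of this product is within $C(\sqrt{\omega x/m}+x/m)$ of its mean with probability at least $1-2e^{-x}$.

Take $x=C_1\tau^2n$ with $C_1$ large, and let $u,u'$ range over a $1/4$-net of the sphere with at most $9^q$ points. By \eqref{tau} the union bound succeeds w.o.p., so that
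\[
\Big\|\frac1m\sum_{t\in T}(\mathbf y_t\x_t^\top-\mathbf M)\Big\|\le C(\sqrt\omega\,\rho+\rho^2).
\]
The same net argument bounds $\|\mathbf B\|$, $\|\bar\x\|$ and $\|\overline{r(\x)}+\bar{\mathbf y}\|$ by $C\rho$.

Inserting these bounds and \eqref{M} into \eqref{U}, we find
\[
\|U-\Id+\mathbf B\|\le C(\beta\omega+\sqrt\omega\,\rho+\rho^2).
\]
In particular $\|U-\Id\|\le1/2$ if $c$ is small. For such $U$,
\[
U(U^\top U)^{-1/2}=\Id+\tfrac12(U-U^\top)+O(\|U-\Id\|^2),
\]
and the lemma follows.
\end{proof}

\end{document}
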